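# The Price of an Unknown Context Distribution in Noisy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with i.i.d. contexts, arbitrary context and arm spaces, arbitrary bounded noise, and a mean reward function in a known class $\mathcal F$. Without contexts, Hanneke and Wang (2024) characterize learnability by the generalized maximin volume. Their argument also covers a known context distribution, by treating policies as arms. We determine when this knowledge can be dispensed with.

The answer is governed by the fat-shattering dimension $d$ of the rewards *at a single context*. If $T$ rounds suffice under every known context distribution, then $\mathrm{poly}(T,d,1/\alpha)$ rounds suffice to reach accuracy $\alpha$ under an unknown one. Nothing is assumed about how rewards vary across contexts. In particular, when $d$ is finite at every scale, the maximin volume characterizes contextual learnability. This condition is sharp: every base class of infinite dimension supports a countable problem that is learnable with a known distribution and unlearnable without it. We also give a noisy contextual class whose learnability is independent of ZFC. Finally, we extend the characterization to episodic reinforcement learning under $Q^*$-realizability alone.

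## 1 Introduction

In the contextual bandit problem (Langford and Zhang, 2007), a learner repeatedly sees a random context, pulls an arm, and observes a noisy reward. A doctor, for example, examines a patient, prescribes one treatment, and sees only its outcome. She wants a rule for treating future patients, and she knows neither the effects of the treatments nor the population that the patients come from.

A recent line of work asks which reward classes are learnable from bandit feedback. Without noise, learnability can be undecidable (Hanneke and Yang, 2023), and no dimension of finite character describes it (Brukhim et al., 2025). With arbitrary noise, Hanneke and Wang (2024) characterize it by the generalized maximin volume. Chen et al. (2024) obtain the same criterion in terms of a fractional covering number, and Hanneke and Wang (2026) treat adversarial rewards. Hanneke and Wang (2024) name contextual bandits as a direction for future work.

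Existing contextual results need additional structure. Regression-based methods pay for estimating the entire reward function (Foster and Rakhlin, 2020; Foster et al., 2021), which can be impossible even for learnable classes. The contextual covering lower bound of Chen et al. (2024) degrades with the number of contexts. Combinatorial characterizations are known for classification with one correct label (Hanneke et al., 2026a), and with several correct labels in a finite label space (Hanneke et al., 2026b). For linear rewards, Hanna et al. (2023) show that an unknown context distribution costs little. We ask for which classes this remains true.

In supervised learning, a leave-one-out argument answers the analogous question (cf. Haussler et al., 1994). One runs the learner designed for the empirical distribution of the training points together with the test point. Separations there rely on restricting the family of distributions (Dudley et al., 1994). With bandit feedback this argument fails, because the arms pulled during training would depend on a test context that has not yet arrived.

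Formally, there are a context set $\mathcal X$, an arm set $\Pi$, and a class $\mathcal F$ of functions $\mathcal X\times\Pi\to[0,1]$. In round $t$ the learner sees $x_t\sim D$, pulls $\pi_t$, and receives a reward in $[0,1]$ with mean $f^*(x_t,\pi_t)$, where $f^*\in\mathcal F$. The reward is conditionally independent of the past and its law is otherwise arbitrary. The loss of a policy $h:\mathcal X\to\Pi$ is
$$L_D(f,h)=\mathbb E_{x\sim D}\Big[\sup_\pi f(x,\pi)-f(x,h(x))\Big].$$
The query complexity $QC(\mathcal F,\alpha,\delta)$ is the least number of rounds in which one learner achieves loss at most $\alpha$ with probability at least $1-\delta$, for all $D$, $f^*$ and noise laws. We define $QC^{\rm kn}(\mathcal F,\alpha,\delta)$ in the same way, except that the learner may depend on $D$. The class is *learnable* if $QC(\mathcal F,\alpha,\delta)<\infty$ for all $\alpha,\delta\in(0,1)$.

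A learner can replace a reward $r$ by a Bernoulli$(r)$ bit, and Bernoulli noise is allowed, so we take rewards to be binary. To avoid measurability assumptions we work with discrete distributions, as do Ben-David et al. (2019). Thus $D$ is countably supported. A learner has a random seed, and for each sequence of contexts and rewards its next arm is a countably valued random variable. The same holds for the value of a random policy at each context.

For fixed $D$, the functions $h\mapsto\mathbb E_D f(x,h(x))$ form an ordinary bandit class whose arms are policies. The worst case of its maximin volume is
$$\Gamma_{\mathcal F,\alpha}=\inf_D\ \sup_p\ \inf_{f\in\mathcal F}\ \mathbb P_{h\sim p}\big(L_D(f,h)\le\alpha\big),$$
where $p$ ranges over random policies.

Let $\mathcal G\subseteq[0,1]^\Omega$. Recall that $\mathrm{fat}_\eta(\mathcal G)$ is the supremum of those $N$ for which there are points $z_1,\dots,z_N$ and levels $s_1,\dots,s_N$ with the following property: for each $E\subseteq[N]$, some $g\in\mathcal G$ has $g(z_i)\ge s_i+\eta$ for $i\in E$ and $g(z_i)\le s_i-\eta$ for $i\notin E$.

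The *section* of $\mathcal F$ at $x$ is $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$. We say that $\mathcal F$ is *built on* $\mathcal G$ if there is a map $\psi:\mathcal X\times\Pi\to\Omega$ with $\mathcal F_x\subseteq\{g(\psi(x,\cdot)):g\in\mathcal G\}$ for every $x$. This places no restriction on how $g$ varies with $x$.

**Theorem 1.** *For every $\mathcal G\subseteq[0,1]^\Omega$, the following are equivalent.*

1. *$\mathrm{fat}_\eta(\mathcal G)<\infty$ for every $\eta>0$.*
2. *Every class $\mathcal F$ built on $\mathcal G$ is learnable if and only if $\Gamma_{\mathcal F,\alpha}>0$ for all $\alpha\in(0,1)$.*

We also prove the following.

- The positive direction holds in a much stronger form. For each class whose sections have dimension at most $d$, $QC$ is polynomial in $QC^{\rm kn}$, $d$ and $1/\alpha$ (Theorem 4). Bounds based on the maximin volume alone have an exponential gap, which this comparison avoids.
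- A polynomial dependence on $d$ is necessary (Theorem 8).
- There is a noisy contextual class whose learnability is independent of ZFC (Theorem 9).
- A class of $Q^*$-functions is learnable in episodic reinforcement learning exactly when each of its layers is learnable as a contextual bandit (Theorem 10).

Section 2 proves Theorem 1 and the polynomial upper bound. Section 3 studies the dependence of the query complexity on $d$. Section 4 proves undecidability, and Section 5 treats reinforcement learning.

## 2 Characterization of Learnability

We first record what the arguments of Hanneke and Wang (2024) give for a known distribution. Theorem 4 then removes this knowledge, and Theorem 7 shows when it cannot be removed.

### 2.1 Known context distributions

The *coin run* of a learner is its execution on the true contexts with all rewards replaced by independent fair bits.

**Lemma 2** (after Hanneke and Wang, 2024).

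*(a) If an event about the output of a $T$-round learner has probability $P$, then it has probability at least $2^{-T}P$ in the coin run.*

*(b) Suppose an $N$-round procedure outputs a policy of loss at most $\alpha$ with probability at least $q$. Let $k=\lceil q^{-1}\ln(2/\delta)\rceil$. Then $k\big(N+\lceil2\varepsilon^{-2}\ln(4k/\delta)\rceil\big)$ rounds suffice to achieve loss $\alpha+\varepsilon$ with probability $1-\delta$.*

**Proof.** (a) Given the contexts and the seed, the output is a function of the reward string. Each string has probability $2^{-T}$ in the coin run, and at most $1$ in the true run.

(b) Run the procedure $k$ times. With probability at least $1-\delta/2$, some output has loss at most $\alpha$. Play each output for $\lceil2\varepsilon^{-2}\ln(4k/\delta)\rceil$ rounds. By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical mean rewards are accurate to $\varepsilon/2$. Return the empirically best policy. ∎

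Apply (a) to a learner for $D$, and (b) to a nearly optimal $p$ in the definition of $\Gamma$. This gives the following.

**Corollary 3.** *We have $QC^{\rm kn}(\mathcal F,\alpha,\frac12)\ge\log_2\frac1{2\Gamma_{\mathcal F,\alpha}}$ and $QC^{\rm kn}(\mathcal F,\alpha,\delta)=\tilde O\Big(\frac{\log^2(2/\delta)}{\alpha^2\,\Gamma_{\mathcal F,\alpha/2}}\Big)$.*

Here and below, $\tilde O$ hides polylogarithmic factors in its argument.

### 2.2 Upper bound

**Theorem 4** (Upper bound). *Let $T\ge\max\{1,QC^{\rm kn}(\mathcal F,\frac{\alpha}{10},\frac{\alpha}{10})\}$ be an integer. Suppose $d\ge1$ and $\mathrm{fat}_{\alpha/(1280T^2)}(\mathcal F_x)\le d$ for all $x$. Then*
$$QC(\mathcal F,\alpha,\delta)=\tilde O\Big(\frac{d^2T^8}{\alpha^4}\log^2\frac2\delta\Big).$$

The plan is to carry out the leave-one-out argument at test time, using synthetic rewards. These need not be close to the true rewards. They only need to have nearly the same effect on the known-distribution learner.

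We construct them by alternating between finding a test that they fail and correcting them. This scheme comes from regularity lemmas and outcome indistinguishability (Trevisan et al., 2009; Dwork et al., 2021). We also borrow stagewise training from Ross and Bagnell (2010), and exponential weights over an empirical cover from Lazaric and Munos (2009). The new point is that each test involves only $T$ sections of $\mathcal F$, while the corrections can be made within each section separately.

**Parameters.** Set
$$\beta=\frac\alpha{10},\qquad n=\Big\lceil\frac{T^2}\beta\Big\rceil,\qquad\varepsilon=\frac\beta{16T},\qquad\eta=\frac\varepsilon T.$$
By Lemma A.1, on any $N$ arms each section splits into at most $e^{\Lambda(N)}$ cells of diameter at most $\eta$, where $\Lambda(N)=Cd\ln^2(2N/\eta)$. Choose integers $K=\tilde O(d/\varepsilon^2)$ and $m=\tilde O(dT^3/\varepsilon^2)$ such that
$$\Lambda(K)\le\varepsilon^2K,\qquad T\,\Lambda(m2^T)\le\varepsilon^2m.\tag{1}$$

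For $S\in\mathcal X^{n+1}$, let $D_S$ be its empirical distribution. Fix a $T$-round learner $A_S$ for $D_S$ with accuracy and failure probability $\beta$, depending on $S$ only through $D_S$. Its expected loss under $D_S$ is at most $2\beta$ for every $f\in\mathcal F$.

**Simulated runs.** A *scene* consists of $S=(x_0,\dots,x_n)\sim D^{n+1}$, a seed, and uniform variables $u_1,\dots,u_T\in[0,1]$, all independent. Let $g_1,\dots,g_T:\mathcal X\times\Pi\to[0,1]$. The *simulated run* executes $A_S$ with this seed on the contexts $x_1,\dots,x_T$. When it requests $\pi_s$ at step $s$, it is answered with $\mathbb I[u_s\le g_s(x_s,\pi_s)]$. If it outputs $\hat h$, the *result* of the run is the arm $\hat h(x_0)$. Define
$$R(g_1,\dots,g_T)=\mathbb E\Big[\sup_\pi f^*(x_0,\pi)-f^*(x_0,\hat h(x_0))\Big].$$

A *$t$-scene* is a scene with $x_t$ left blank. The learner can draw one by observing $n$ contexts. Given $g_1,\dots,g_{t-1}$ and a $t$-scene $Z$, fill the blank with $x$, simulate the first $t-1$ steps, and define:

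- $a_Z(x)$, the arm requested at step $t$;
- $v_{Z,f}(x,r)$, the expectation of $f(x_0,\hat h(x_0))$ when step $t$ is answered with the bit $r$ and each step $s>t$ is answered with a fresh Bernoulli$(f(x_s,\pi_s))$ bit;
- $\phi_{Z,f}(x)=v_{Z,f}(x,0)-v_{Z,f}(x,1)\in[-1,1]$.

These are known to the learner for all $x\in\mathcal X$ and $f\in\mathcal F$, without any pulls.

> **Algorithm 1: Learning through synthetic rewards**
>
> For $t=1,\dots,T$:
>
> 1. Draw independent $t$-scenes $Z'_1,\dots,Z'_K,Z_1,\dots,Z_K$.
> 2. For each $x$, split $\mathcal F_x$ into at most $e^{\Lambda(K)}$ cells of diameter at most $\eta$ on the arms $a_{Z'_1}(x),\dots,a_{Z'_K}(x)$. Let $\mathcal C_x$ contain one function from each cell.
> 3. For $k=1,\dots,K$:
>    - For each $x$, let $g^{(k)}(x,\cdot)$ be the average of the functions $c\in\mathcal C_x$ with weights proportional to $\exp\big(-\varepsilon\sum_{i<k}\phi_{Z_i,f^{(i)}}(x)\,c(a_{Z_i}(x))\big)$.
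>    - Play the policy $a_{Z_k}$ for $m$ real rounds, observing contexts $y_i$ and rewards $r_i$.
>    - Choose $f^{(k)}\in\mathcal F$ that maximizes, to within $\varepsilon$,
>    $$\hat e_k(f)=\frac1m\sum_{i=1}^m\phi_{Z_k,f}(y_i)\big(g^{(k)}(y_i,a_{Z_k}(y_i))-r_i\big).$$
> 4. Set $g_t=\frac1K\sum_kg^{(k)}$.
>
> **Output:** Draw a $0$-scene. Return the policy that maps $x$ to the result of the simulated run with $x_0=x$ and $g_1,\dots,g_T$.

Each selection above is made as a fixed function of finitely many countably valued variables, so the algorithm obeys our convention on randomness.

**Proof of Theorem 4.** The expected loss of the output is $\mathbb E\,R(g_1,\dots,g_T)$. We show that this is at most $4\beta$.

*Step 1: true rewards.* Draw $S\sim D^{n+1}$ and independent uniform indices $i_0,\dots,i_T\in\{0,\dots,n\}$. Run $A_S$ on $x_{i_1},\dots,x_{i_T}$ with true rewards, and evaluate its output at $x_{i_0}$. Given $S$, these contexts are i.i.d. from $D_S$, so the expected suboptimality is at most $2\beta$.

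Conditioned on the indices being distinct, this expectation equals $R(f^*,\dots,f^*)$, because $S$ is exchangeable and $A_S$ ignores its order. The indices collide with probability at most $\binom{T+1}2/(n+1)\le\beta$. Hence
$$R(f^*,\dots,f^*)\le3\beta.\tag{2}$$

*Step 2: replacing one reward.* Fix $t$ and condition on the earlier stages. Define
$$e(g,Z,f)=\mathbb E_{x\sim D}\Big[\phi_{Z,f}(x)\big(g(x,a_Z(x))-f^*(x,a_Z(x))\big)\Big].$$
Suppose step $t$ is answered by a bit of mean $\mu$ and the later steps use $f^*$. Given $Z$ and $x_t=x$, the expected reward of the result is $v_{Z,f^*}(x,0)-\mu\,\phi_{Z,f^*}(x)$. Therefore
$$\Delta_t:=R(g_1,\dots,g_t,f^*,\dots,f^*)-R(g_1,\dots,g_{t-1},f^*,\dots,f^*)=\mathbb E_Z\,e(g_t,Z,f^*).$$
The function $e$ is affine in $g$, and $Z_k$ is independent of $g^{(k)}$. Thus
$$\mathbb E\,\Delta_t=\frac1K\sum_{k=1}^K\mathbb E\,e(g^{(k)},Z_k,f^*).\tag{3}$$

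*Step 3: the tests generalize.* Condition on everything before the $m$ real rounds of iteration $k$. The pairs $(y_i,r_i)$ are i.i.d., and $\hat e_k(f)$ has mean $e_k(f):=e(g^{(k)},Z_k,f)$.

Fix $y_1,\dots,y_m$. The values $\phi_{Z_k,f}(y_i)$ depend on $f$ only through its sections at the contexts $x_0,x_{t+1},\dots,x_T$ of $Z_k$. There are at most $T$ of these positions, and they are the same for every $i$. For each $i$ there are at most $2^T$ ways to answer steps $t,\dots,T$. So at each position at most $m2^T$ arms are involved, and this set of arms does not depend on $f$.

Partition each of these sections on its arms, and take the common refinement. This splits $\mathcal F$ into at most $e^{T\Lambda(m2^T)}$ cells. If $f$ and $f'$ share a cell, couple their fresh bits through common uniform variables. The two runs diverge with probability at most $(T-t)\eta$. If they do not diverge, their final values differ by at most $\eta$. Hence $|v_{Z_k,f}(y_i,r)-v_{Z_k,f'}(y_i,r)|\le T\eta=\varepsilon$, and the summands of $\hat e_k(f)$ and $\hat e_k(f')$ differ by at most $2\varepsilon$.

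Lemma A.2 and (1) give $\mathbb E\sup_f(\hat e_k(f)-e_k(f))\le7\varepsilon$. Since $\hat e_k(f^*)\le\hat e_k(f^{(k)})+\varepsilon$, we obtain
$$\mathbb E\,e(g^{(k)},Z_k,f^*)\le\mathbb E\,e(g^{(k)},Z_k,f^{(k)})+8\varepsilon.\tag{4}$$

*Step 4: the synthetic rewards pass the tests.* Fix $x$, and write $a_k=a_{Z_k}(x)$ and $\phi_k=\phi_{Z_k,f^{(k)}}(x)$. Let $c^*\in\mathcal C_x$ represent the cell of $f^*(x,\cdot)$.

At $x$, the algorithm runs exponential weights with losses $c\mapsto\phi_kc(a_k)$. In each round these lie in an interval of length at most $1$. By Lemma A.3 and (1), for every realization,
$$\frac1K\sum_k\phi_k\big(g^{(k)}(x,a_k)-c^*(a_k)\big)\le\frac{\Lambda(K)}{\varepsilon K}+\frac\varepsilon8\le2\varepsilon.$$

The arms $a_{Z'_i}(x)$ are i.i.d., each $a_k$ is an independent copy, and $|c^*-f^*(x,\cdot)|\le\eta$ on the arms $a_{Z'_i}(x)$. Apply Lemma A.2 to the class $\{|c-f^*(x,\cdot)|:c\in\mathcal F_x\}$. It gives
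$$\mathbb E\,|c^*(a_k)-f^*(x,a_k)|\le\eta+2\eta+3\varepsilon\le6\varepsilon.$$
Combining the last two bounds, using $|\phi_k|\le1$, and averaging over $x\sim D$,
$$\frac1K\sum_k\mathbb E\,e(g^{(k)},Z_k,f^{(k)})\le8\varepsilon.\tag{5}$$

*Step 5: conclusion.* By (3)–(5), $\mathbb E\,\Delta_t\le16\varepsilon=\beta/T$. Summing over $t$ and using (2), the expected loss is at most $4\beta$. So the loss is at most $8\beta$ with probability at least $1/2$. Algorithm 1 uses $TK(2n+m)+n=\tilde O(d^2T^8/\alpha^4)$ rounds. Lemma 2(b), with additional error $2\beta$, completes the proof. ∎

**Remark.** Steps 1–4 do not require the loss to be observable. Suppose each $f$ carries a separate loss $\ell_f(x,\pi)\in[0,1]$, and the sections of these losses also have dimension at most $d$. Replacing $f(x_0,\cdot)$ by $1-\ell_f(x_0,\cdot)$ in the definition of $v$ gives the same bound $4\beta$ on the expected loss. This covers contextual dueling bandits, where an arm is a pair of actions.

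### 2.3 Lower bound

The hard classes are assembled from one finite construction. Let $j$ be a positive multiple of $32$ and let $w$ be a positive integer. The *$(j,w)$-block* has context set $X=[j^2w]$. Let $\mathcal B$ be the family of subsets of $X$ of size $jw$. The arms are the pairs $(B,c)\in\mathcal B\times\{0,1\}$.

An instance is a tuple $\theta\in X^j$ together with a map $b:\mathcal B\to\{0,1\}$. If $x$ does not occur in $\theta$, every arm is *good* at $x$. Otherwise $(B,c)$ is good at $x$ exactly when $x\in B$ and $c=b(B)$. Arms that are not good are *bad*. Thus one bit unlocks all contexts in $B$, but the learner must find a set $B$ that carries the mass of $D$.

**Lemma 5.**

*(a) For every measure $D$ on $X$ of total mass at most $1$, there is $B\in\mathcal B$ such that, for all $(\theta,b)$, the arm $(B,b(B))$ is bad on $D$-mass at most $1/w$.*

*(b) Let $\theta$ be uniform. Independently, let the bits $b(B)$ be unbiased and $j$-wise independent. Let contexts be drawn from $D_\theta$, with any binary rewards. If a $T$-round learner outputs, with probability at least $1/2$, a policy that is bad on $D_\theta$-mass at most $1/8$, then $T\ge j/64-2$.*

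**Proof.** (a) Let $B$ consist of the $jw$ heaviest points. Every other point has mass at most $1/(jw)$, and at most $j$ of them occur in $\theta$.

(b) We may assume $T\le j/2$. By Lemma 2(a), the coin run succeeds with probability at least $2^{-T-1}$. Generate its contexts by sampling coordinates of $\theta$. Condition on the sampled indices, their values, the seed and the coins. The output $h$ is now fixed, while $b$ and the unsampled coordinates keep their original joint law.

Let $\rho_{B,c}$ be the fraction of $x\in X$ with $x\in B$ and $h(x)=(B,c)$. Given $b$, the policy is good at each unsampled coordinate independently, with probability
$$\rho=\sum_B\rho_{B,b(B)}\le\frac12+\sum_Bt_B(-1)^{b(B)},\qquad t_B=\frac{\rho_{B,0}-\rho_{B,1}}2.$$
We have $|t_B|\le1/(2j)$ and $\sum_B|t_B|\le1/2$, so $\sum_Bt_B^2\le1/(4j)$.

Put $k=j/32$. The $2k$-th moment of the signed sum is the same as for independent signs. By Khintchine's inequality it is at most $(2k-1)!!\,(4j)^{-k}\le(k/(4j))^k$. Markov's inequality gives
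$$\mathbb P(\rho>5/8)\le(16k/j)^k=2^{-j/32}.$$

Suppose $\rho\le5/8$, and consider $j/2$ of the unsampled coordinates. Success requires $h$ to be bad on at most a quarter of them. By Hoeffding's inequality this has probability at most $e^{-j/64}$. Hence $2^{-T-1}\le2e^{-j/64}$, which implies the claim. ∎

To embed blocks into $\mathcal G$, we need all good arms to have nearly the same reward.

**Lemma 6.** *Suppose $\mathrm{fat}_\kappa(\mathcal G)=\infty$. For every $N$ and $\varepsilon>0$, there are points $z_1,\dots,z_N$ and a level $v$ with the following property. For every $E\subseteq[N]$, some $g\in\mathcal G$ has $g(z_i)\in[v,v+\varepsilon]$ for $i\in E$ and $g(z_i)\le v-\kappa$ for $i\notin E$.*

**Proof.** By the pigeonhole principle, for every $M$ there are $M$ shattered points whose levels lie in one interval $[s,s+\kappa]$. So for each $E\subseteq[M]$, some $g_E\in\mathcal G$ is at least $s+\kappa$ on $E$ and at most $s$ off $E$.

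Cover $[s+\kappa,1]$ by $q\le1+1/\varepsilon$ intervals $[v_l,v_l+\varepsilon]$ with $v_l\ge s+\kappa$. For each $l$ and $E$, define a partial function on $[M]$. It equals $1$ where $g_E$ lies in the $l$-th interval, equals $0$ off $E$, and is undefined elsewhere. Let $\mathcal H_l$ be the class of these partial functions.

If some $\mathcal H_l$ shatters $N$ points, we are done. Otherwise Lemma A.4 extends each $\mathcal H_l$ to a class of $M^{O(N\log M)}$ total functions. The indicator of $E$ is the pointwise maximum of the $q$ corresponding extensions. Hence $2^M\le M^{O(qN\log M)}$, which is false for large $M$. ∎

**Theorem 7** (Lower bound). *If $\mathrm{fat}_\kappa(\mathcal G)=\infty$, there is a class $\mathcal F$ built on $\mathcal G$, with $\mathcal X$, $\Pi$ and $\mathcal F$ countable, such that $\Gamma_{\mathcal F,\alpha}>0$ for all $\alpha\in(0,1)$ and $QC(\mathcal F,\frac\kappa8,\frac12)=\infty$.*

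**Proof.** Take the disjoint union of the $(j,j)$-blocks for $j=32,64,\dots$, with context sets $X_j$ and arm sets $\Pi_j$. At a context in $X_j$, treat every arm outside $\Pi_j$ as one fixed arm of $\Pi_j$.

Apply Lemma 6 with $N=|\Pi_j|$ and $\varepsilon=1/j$. Let $\psi$ identify $\Pi_j$ with the resulting points, and fix a function $g_{j,E}$ for each $E\subseteq\Pi_j$. The class contains one function $f_{j,\theta,b}$ for each instance of each block. At $x\in X_j$ its rewards are $g_{j,E}$, where $E$ is the set of good arms at $x$. At $x\in X_i$ with $i\ne j$, its rewards are $g_{i,\Pi_i}$.

Every context has a good arm, so bad arms are suboptimal by at least $\kappa$. A policy of loss at most $\kappa/8$ is therefore bad on mass at most $1/8$. Lemma 5(b) gives $QC(\mathcal F,\frac\kappa8,\frac12)\ge j/64-2$ for every $j$.

Now fix $\alpha$, an integer $J\ge2/\alpha$, and $D$. For each $i>J$, choose $B_i$ by applying Lemma 5(a) to the restriction of $D$ to $X_i$. For $c\in\{0,1\}$, let $h_c$ play $(B_i,c)$ on $X_i$ for $i>J$, and a maximizer of $g_{i,\Pi_i}$ on $X_i$ for $i\le J$. If $j>J$, then
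$$L_D(f_{j,\theta,b},h_{b(B_j)})\le\frac1J+\frac1j\le\alpha.$$
There is a finite number $N_J$ of functions with $j\le J$, and each has an optimal policy. The uniform distribution on these policies together with $h_0$ and $h_1$ shows that $\Gamma_{\mathcal F,\alpha}\ge1/(N_J+2)$. ∎

**Proof of Theorem 1.** Since $QC^{\rm kn}\le QC$, Corollary 3 shows that every learnable class has $\Gamma_{\mathcal F,\alpha}>0$ for all $\alpha$. Suppose statement 1 holds and $\mathcal F$ is built on $\mathcal G$. Then $\mathrm{fat}_\eta(\mathcal F_x)\le\mathrm{fat}_\eta(\mathcal G)<\infty$ for all $x$ and $\eta$. If $\Gamma_{\mathcal F,\alpha}>0$ for all $\alpha$, Corollary 3 and Theorem 4 show that $\mathcal F$ is learnable. If statement 1 fails, Theorem 7 refutes statement 2. ∎

We close the section with two examples.

**Example 1** (Learning without regression). Let $\mathcal X=\mathbb R$ and $\Pi=\{0,1\}$. Let $\mathcal F$ contain every $f$ for which some threshold policy $\mathbb I[x\ge\theta]$ is optimal. The class has infinite fat-shattering dimension, but its sections have dimension at most $2$. Given $D$, group the thresholds by $D([\theta,\infty))$ into $\lceil1/\alpha\rceil$ intervals of length at most $\alpha$. Choosing one threshold from each group gives $\Gamma_{\mathcal F,\alpha}\ge1/\lceil1/\alpha\rceil$.

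**Example 2** (Networks with context-dependent weights). Let $f(x,\pi)$ be the output, clipped to $[0,1]$, of a fixed ReLU architecture with $W$ weights on the input $\psi(x,\pi)$. Let the weights be a function of $x$, taken from an arbitrary known family. The sections have dimension $\mathrm{poly}(W)$ at every scale (Bartlett et al., 2019). So $QC$ is polynomial in $QC^{\rm kn}$, $W$ and $1/\alpha$, whatever the family and the number of arms.

## 3 Optimal Query Complexity

Theorem 4 bounds $QC$ by a polynomial in two quantities. The dependence on $QC^{\rm kn}$ is clearly needed. The next theorem shows that a polynomial dependence on $d$ is needed too: $QC$ can be of order $\sqrt{d/\log d}$ while $T$ and $\alpha$ are constants.

**Theorem 8.** *For every positive multiple $j$ of $32$, there is a finite class $\mathcal F$ whose sections have fat-shattering dimension $O(j^2\log j)$ at every scale, with*
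$$QC^{\rm kn}\big(\mathcal F,\tfrac1{80},\tfrac1{80}\big)=O(1)\qquad\text{and}\qquad QC\big(\mathcal F,\tfrac18,\tfrac12\big)\ge\frac j{64}-2.$$

**Proof.** Use the $(j,160)$-block, with mean reward $1$ for good arms and $0$ for bad arms. Embed $\mathcal B$ in a field of characteristic two and size at most $2|\mathcal B|$. Allow only those $b$ obtained by taking one fixed binary coordinate of a polynomial of degree less than $j$. A uniformly random polynomial gives $j$-wise independent unbiased bits, so Lemma 5(b) gives the lower bound.

Each section has at most $1+(2|\mathcal B|)^j=2^{O(j^2\log j)}$ members, which bounds its dimension. If $D$ is known, choose $B$ by Lemma 5(a) and $c$ by a fair coin. The constant policy $(B,c)$ has loss at most $1/160$ with probability at least $1/2$. Lemma 2(b) gives the upper bound. ∎

## 4 Undecidability of Noisy Contextual Learnability

Noise removes the obstruction of Hanneke and Yang (2023) for ordinary bandits. We now show that contexts bring it back when the sections are unrestricted. The link between finding a heavy finite set and the cardinal $\aleph_\omega$ is due to Ben-David et al. (2019). Our task is to force a learner that sees only noisy bits, and may output any policy, to find such a set.

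Given a nonempty set $X$ of contexts, let the arms be the pairs $(B,c)$ with $B\subseteq X$ finite and $c\in\{0,1\}$. For every map $b$ from finite subsets of $X$ to $\{0,1\}$, let
$$f_b(x,(B,c))=\tfrac13+\tfrac13\,\mathbb I[x\in B\text{ and }c=b(B)].$$
Call this class $\mathcal F(X)$. Every $D$ gives mass at least $1-\alpha$ to some finite set, so $\Gamma_{\mathcal F(X),\alpha}\ge1/2$ for all $\alpha$.

**Theorem 9.** *$\mathcal F(X)$ is learnable if and only if $|X|<\aleph_\omega$. Consequently, if ZFC is consistent, the learnability of $\mathcal F([0,1])$ is independent of ZFC.*

**Proof.** *Sufficiency.* Suppose $|X|<\aleph_k$. We first recall that there is a map $\Phi_X$ from $X^k$ to finite sets such that every nonempty finite $W\subseteq X$ is contained in $\Phi_X(U)$ for some $U\in W^k$.

For $k=0$, take the set $X$ itself. For $k\ge1$, well-order $X$ so that every segment $I_x=\{y:y\preceq x\}$ has size less than $\aleph_{k-1}$. Put $\Phi_X(x,U)=\Phi_{I_x}(U)$ for $U\in I_x^{k-1}$, and let $\Phi_X$ be empty elsewhere. Taking $x=\max W$ completes the induction.

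The learner observes $n$ contexts and lets $B$ be the union of $\Phi_X(U)$ over all $k$-tuples $U$ of them. Among any $n+1$ contexts, at most $k$ lie outside the set built from the other $n$. By exchangeability, $\mathbb E\,D(X\setminus B)\le k/(n+1)$. For $n\ge\max\{1,4k/\alpha\}$ and a fair bit $c$, the constant policy $(B,c)$ therefore has loss at most $\alpha/2$ with probability at least $1/4$. Lemma 2(b) gives learnability.

*Necessity.* Suppose $|X|\ge\aleph_\omega$ and a $T$-round learner achieves loss $1/24$ with probability $1/2$. Let $h_U$ be the output of its coin run on contexts $U\in X^T$, and let $B_U(x)$ be the set named by the arm $h_U(x)$.

Choose an even $j\ge2T$ with $e^{-j/16}\le2^{-T-3}$. Put $\tau=2^{-T-3}/j^2$ and
$$\Psi(U,x)=\{y\in X:\mathbb P(y\in B_U(x))\ge\tau\}.$$
This set is finite. Otherwise, by the reverse Fatou lemma, $B_U(x)$ would be infinite with probability at least $\tau$.

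Map each $(j-1)$-element set $V$ to the union of $\Psi(U,x)$ over $U\in V^T$ and $x\in V$. Lemma A.5 yields a $j$-element set $W$ such that $y\notin\Psi(U,x)$ whenever $U\in W^T$ and $x,y$ are distinct points of $W$ outside $U$.

Let $D$ be uniform on $W$. Only countably many sets can occur as $B_U(x)$ with $U\in W^T$ and $x\in W$. Let $b$ consist of independent fair bits on these sets, and be $0$ elsewhere. By Lemma 2(a), averaged over $b$, the coin run has loss at most $1/24$ with probability at least $2^{-T-1}$.

Now fix $U\in W^T$. With probability at least $1-j^2\tau$, we have $y\notin B_U(x)$ for all distinct $x,y\in W$ outside $U$. Condition on an output with this property. Among the points outside $U$, those with $x\in B_U(x)$ name pairwise distinct sets, and the rest receive a suboptimal arm.

Since $b$ is independent of the coin run, these points receive suboptimal arms independently, each with probability at least $1/2$. There are at least $j/2$ of them, and loss $1/24$ permits at most $j/8$ suboptimal arms. By Hoeffding's inequality, the coin run succeeds with probability at most
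$$j^2\tau+e^{-j/16}\le2^{-T-2},$$
a contradiction.

Finally, both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent relative to ZFC (Jech, 2003). ∎

As in Ben-David et al. (2019), this theorem allows the learner to be an arbitrary function of the contexts. The separation in Theorem 7 involves only countable objects and holds in ZFC.

## 5 Extension to Reinforcement Learning

Fix a horizon $H$. Let $\mathcal Q$ be a set of tuples $(f_1,\dots,f_H)$ of functions $\mathcal X\times\Pi\to[0,1]$, and let $\mathcal Q_t$ be its $t$-th projection. Consider all episodic Markov decision processes with rewards in $[-1,1]$, countably supported initial and transition distributions, and optimal action-value function $Q^*\in\mathcal Q$.

We call $\mathcal Q$ *learnable* if, for all $\alpha$ and $\delta$, a bounded number of episodes suffices to find an $\alpha$-optimal policy $h=(h_1,\dots,h_H)$ with probability $1-\delta$ in every such process.

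**Theorem 10.** *$\mathcal Q$ is learnable if and only if every $\mathcal Q_t$ is learnable as a contextual bandit class. In particular, suppose each $\mathcal Q_t$ is built on a class whose fat-shattering dimension is finite at every scale. Then $\mathcal Q$ is learnable if and only if $\Gamma_{\mathcal Q_t,\alpha}>0$ for all $t$ and $\alpha$.*

**Proof.** Let $D_t$ be the law of the $t$-th state under $h$. It depends only on $h_1,\dots,h_{t-1}$. By the performance difference identity (Kakade and Langford, 2002), the suboptimality of $h$ is $\sum_tL_{D_t}(Q_t^*,h_t)$.

Suppose $T\ge QC(\mathcal Q_t,\frac\alpha{2H},\frac12)$ for all $t$. Having chosen $h_1,\dots,h_{t-1}$, use $T$ episodes to draw $T$ independent states from $D_t$. Let $h_t$ be the output of the coin run of the learner for $\mathcal Q_t$ on these states. By Lemma 2(a), its loss is at most $\alpha/(2H)$ with conditional probability at least $2^{-T-1}$. So $h$ is $\alpha/2$-optimal with probability at least $2^{-H(T+1)}$. Repeating and comparing returns as in Lemma 2(b) shows that $\mathcal Q$ is learnable.

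Conversely, fix $D$ and $f\in\mathcal Q$, and put $f_{H+1}=0$. Let all states be i.i.d. from $D$. Let the reward at step $t$ be $\pm1$ with mean
$$f_t(x,\pi)-\mathbb E_{x'\sim D}\sup_{\pi'}f_{t+1}(x',\pi').$$
Backward induction gives $Q^*=f$. Take a $T$-episode learner with accuracy $\alpha/2$ and success probability $1/2$. Its coin run needs only $HT$ draws from $D$, and it outputs $h$ with $L_D(f_t,h_t)\le\alpha/2$ with probability at least $2^{-HT-1}$. By Lemma 2(b), $\mathcal Q_t$ is learnable. The last assertion follows from Theorem 1. ∎

## 6 Conclusions and Future Directions

The cost of an unknown context distribution is controlled by the complexity of the rewards at one context. When this complexity is finite, the cost is polynomial and the maximin volume characterizes learnability. When it is infinite, the cost can be infinite, and its finiteness can be undecidable.

Our results are information-theoretic, and the exponents in Theorem 4 are probably not optimal. At constant accuracy, the gap between $\sqrt d$ and $d^2$ remains open. It is also open whether the simulation can be made oracle-efficient. Finally, Theorem 10 is exponential in the horizon, and it would be interesting to find an analogue of Theorem 4 for unknown transition dynamics.

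## Appendix A Auxiliary Lemmas

A set of functions has *diameter at most $\eta$* on given points if any two of its members differ by at most $\eta$ at each of those points.

**Lemma A.1** (Alon et al., 1997). *There is an absolute constant $C$ such that the following holds. Let $\eta\in(0,1)$, $d\ge1$, and $\mathcal G\subseteq[0,1]^\Omega$ with $\mathrm{fat}_{\eta/8}(\mathcal G)\le d$. On any $N$ points, $\mathcal G$ splits into at most $\exp(Cd\ln^2(2N/\eta))$ cells of diameter at most $\eta$.*

**Lemma A.2** (Symmetrization and Massart's lemma; Shalev-Shwartz and Ben-David, 2014, Chapter 26). *Let $\xi_1,\dots,\xi_N$ be i.i.d. and countably valued, and let $\mathcal H$ be a class of $[-1,1]$-valued functions. Suppose that on every sample, $\mathcal H$ splits into at most $e^\Lambda$ cells of diameter at most $\rho$. Then, for either choice of sign,*
$$\mathbb E\sup_{h\in\mathcal H}\pm\Big(\frac1N\sum_ih(\xi_i)-\mathbb Eh(\xi_1)\Big)\le2\rho+3\sqrt{\Lambda/N}.$$

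**Lemma A.3** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Suppose there are at most $e^\Lambda$ experts, and in each of $K$ rounds their losses lie in an interval of length at most $1$. The cumulative weighted loss of exponential weights with rate $\varepsilon$ exceeds the cumulative loss of any expert by at most $\Lambda/\varepsilon+\varepsilon K/8$.*

**Lemma A.4** (Alon et al., 2021). *Let $\mathcal H$ be a class of partial functions from $[M]$ to $\{0,1\}$ that realizes all $2^N$ binary patterns on no set of $N$ points. Then there is a class of $M^{O(N\log M)}$ total functions containing an extension of each member of $\mathcal H$.*

**Lemma A.5** (Kuratowski, 1951). *Let $|X|\ge\aleph_n$, and let $\Phi$ map $n$-element subsets of $X$ to finite subsets of $X$. Then there is an $(n+1)$-element set $W\subseteq X$ with $y\notin\Phi(W\setminus\{y\})$ for all $y\in W$.*
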